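# On Online Control of False Discovery Rate from a Bounded Number of Past Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online multiple testing, each hypothesis is tested at a level computed from earlier accept/reject decisions. Javanmard and Montanari showed that such rules can control the false discovery rate (FDR) and make a linear number of discoveries under a mixture model. Their rules consult an unbounded part of the record. We study deterministic rules in which each test reads at most $d$ past decisions, at positions fixed in advance. We require $\mathrm{FDR}\le\alpha$ for independent $p$-values, and marginal FDR at most $\alpha$ when hypotheses are chosen adaptively. Our sharp lower bounds rely on the second requirement.

If levels may be zero, two decisions suffice. A single rule with $d=2$ has a linear discovery rate for Gaussian and polynomial alternatives and any fraction $\varepsilon>0$ of non-nulls. One decision does not suffice when $\varepsilon<1-\alpha$.

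If all levels must be positive, there is a phase transition. Suppose that non-null $p$-values have distribution function $F(t)=\Theta(t^\kappa)$, with $0<\kappa<1$ and $F(t)>t$. A linear rate is attainable for every $\varepsilon$ if and only if $d\ge\alpha^{-1/(1-\kappa)}$. Below this threshold and for small $\varepsilon$, no rule improves on the Bonferroni order $n^{1-\kappa}$. Above it, we find the optimal rate up to constants as $\varepsilon\to0$. For Gaussian alternatives with mean $\mu$, the critical $d$ is $\varepsilon^{-2\log(1/\alpha)/\mu^2+o(1)}$.

## 1 Introduction

A $p$-value is weaker evidence when it is one of many. The procedure of Benjamini and Hochberg [BH95] accounts for this by collecting all the $p$-values in one place. When separate laboratories test candidate genes for a disease over many years, nobody is in a position to do so.

For this reason, Javanmard and Montanari [JM15] looked for procedures that need very little information about earlier tests. They work in the model of Foster and Stine [FS08]. Hypotheses $H_1,H_2,\dots$ arrive with $p$-values $p_i\in(0,1]$, and the decisions are
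$$T_i=\mathbb I(p_i\le\alpha_i),$$
where $\alpha_i$ is a function of $T_1,\dots,T_{i-1}$. Their rule LOND counts all earlier discoveries and has a nearly linear discovery rate. Their rule LORD looks back to the latest discovery, however distant, and has a linear rate. We ask how far this information can be reduced.

> *Each investigator is given a list of at most $d$ earlier tests and learns only which of them were rejections. How large must $d$ be for the whole stream to control false discoveries and make discoveries at a linear rate?*

Formally, a rule is **$d$-local** if there are fixed sets $N(i)\subseteq\{1,\dots,i-1\}$ with $|N(i)|\le d$, and deterministic functions $\alpha_i(\cdot)$ with values in $[0,1)$, such that
$$\alpha_i=\alpha_i(A_i),\qquad A_i\equiv\{j\in N(i):T_j=1\}.$$
The rule is **monotone** if each $\alpha_i(A)$ is nondecreasing in $A$. It is **positive** if every $\alpha_i(A)>0$, so that strong enough evidence always gives a discovery. LOND and LORD have positive levels when run with a positive sequence of weights.

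We make three contributions. The error criteria and the classes of alternatives are defined in Section 1.1.

**Two decisions are necessary and sufficient.** We construct one valid 2-local rule with a linear discovery rate for all Gaussian and polynomial alternatives. It sets some levels to zero. No valid 1-local rule has a linear rate when the fraction of true nulls exceeds $\alpha$.

**A sharp threshold for positive rules.** For polynomial alternatives with exponent $\kappa$ and rare enough non-nulls, a valid positive rule with a linear rate exists exactly when $d\ge\alpha^{-1/(1-\kappa)}$. For $\alpha=0.05$ and $\kappa=1/2$, reading 400 decisions suffices and reading 399 does not.

**Optimal rates.** Above the threshold, we find the order of the best discovery rate of a valid positive rule as non-nulls become rare. For Gaussian alternatives, we find the exponent of the critical $d$.

Section 2 gives the algorithms and a general impossibility bound. Section 3 derives the thresholds, and Section 4 discusses them. Proofs are in Section 5, with two steps deferred to the appendices.

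### 1.1 Error criteria and the mixture model

Let $D(n)$ and $V(n)$ count the discoveries and the false discoveries among the first $n$ tests. We consider two kinds of streams. In both, the laws of the non-null $p$-values are arbitrary.

* In an *independent stream*, the set of true nulls is fixed, the $p$-values are independent, and the null ones are uniform.
* In an *adaptive stream*, the $p$-values are adapted to a filtration $(\mathcal F_i)$. The event that $H_i$ is null belongs to $\mathcal F_{i-1}$, and on this event $\mathbb P(p_i\le t\mid\mathcal F_{i-1})\le t$ for all $t$. Thus a hypothesis may be chosen in light of the past, but it is tested validly.

A rule is **valid** if, for all $n$,
$$\mathbb E\Big(\frac{V(n)}{D(n)\vee1}\Big)\le\alpha\quad\text{on every independent stream,}\tag{1}$$
$$\mathbb E\,V(n)\le\alpha\,(\mathbb E\,D(n)+1)\quad\text{on every adaptive stream.}\tag{2}$$
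These are control of FDR and of the marginal FDR (mFDR). The monotone versions of LORD in [JM18] satisfy both.

Power is measured in the *mixture model* of [JM15]. The tests are independent, and each hypothesis is non-null with probability $\varepsilon\in(0,1)$. Null $p$-values are uniform. Non-null ones have a continuous distribution function $F$ with $F(0)=0$. We write $G(t)=(1-\varepsilon)t+\varepsilon F(t)$. A rule has a *linear rate* if $\liminf D(n)/n>0$ almost surely.

Our constructions assume
$$F(t)>t\ \text{ on }(0,1),\qquad \lim_{t\to0}\frac{F(t)}{t\log^k(1/t)}=\infty\ \text{ for every }k.\tag{A}$$
This holds in the following two cases, which correspond to the two examples of [JM15].

* *Polynomial alternatives:* $F(t)>t$ and $\lambda_1t^\kappa\le F(t)\le\lambda_2t^\kappa$ on $(0,1)$, where $0<\kappa<1$ and $\lambda_1,\lambda_2>0$.
* *Gaussian alternatives:* $p=2\Phi(-|Z|)$, where $Z\sim\mathsf N(\mu,1)$ and $\mu>0$. Here the limit in (A) follows from (9) below.

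### 1.2 Further related work

*Online testing.* The closest results are the linear discovery rates of LORD in [JM15, JM18]. Later rules improve power [RYWJ17, RZWJ18] or withhold some earlier decisions from a test [ZRJ21]. Limits on power are studied for sparse signals in [CA17], and for signals that follow a long null stretch in [HZKW26]. We know of no earlier bound on the number of decisions that a test must read.

*Passing levels along a graph.* This device is familiar from graphical procedures [BMBP09]. Our validity proof is the standard budget argument of [FS08, JM18, RYWJ17, RZWJ18]. The increasing levels in our 2-local rule resemble the fixed-sequence levels of [LGSF17].

*Decentralized FDR control.* The methods of [RCWJ17, PX22] treat a fixed family of hypotheses. Agents there exchange $p$-values or summaries of them.

*Noisy circuits.* Thresholds that relate in-degree to the survival of a signal appear in [ES99, MMP20]. Our random layered network is in the spirit of [MMP20]. In those works the noise level is given. Here the designer chooses the levels, so the loss of signal has to be deduced from error control.

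### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $x\vee y=\max(x,y)$. The $\ell_q$ norm is $\|\cdot\|_q$, and $\Phi$ is the standard normal distribution function. Constants in statements about $\varepsilon\to0$ may depend on $\alpha$, on $F$, and on $d$ when $d$ is fixed.

## 2 Main results

### 2.1 RELAY algorithm

Fix integers $d\ge2$ and $L\ge1$. Cut the stream into consecutive *blocks* of $1+d+\dots+d^L$ tests. Arrange each block as a complete $d$-ary tree, listed in order of height. The leaves have height $0$ and the root has height $L$. Group consecutive blocks into *generations* $g=0,1,\dots$, with $2^g$ blocks in generation $g$.

An internal vertex reads its $d$ children. A leaf of generation $0$ reads nothing, and a leaf of generation $g+1$ reads one root of generation $g$. For each of the $d^L$ leaf positions, these roots are assigned by a two-to-one map from the blocks of generation $g+1$ onto the roots of generation $g$. We call the collection of these maps the *wiring*. Each root is read by $2d^L$ tests, and every other vertex by one test.

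Let $\beta_i=c/(i\log^2(i+1))$ with $c>0$. For a parameter $a>0$, let $a_0=a/(2d^L)$. A leaf $i$ is tested at level
$$\alpha_i=\beta_i+a_0\,\mathbb I(A_i\ne\emptyset).$$
The algorithm has two versions, which differ at the vertices of height $h\ge1$.

* **Positive version.** Take $a<\alpha$ and $\sum_i\beta_i\le\alpha-a$. Set $a_h=a$ and $\alpha_i=\beta_i+a_h\mathbb I(A_i\neq\emptyset)$.
* **Gated version.** Take $d=2$, $a=\alpha(1-\alpha)/2$ and $\sum_i\beta_i\le a$. Set $a_h=ah/(1+ah)$ and $\alpha_i=a_h\mathbb I(A_i\ne\emptyset)$.

To avoid choosing $L$, we can *interleave* copies with the same $d$ and $a$. The copy of height $L$ runs on the odd multiples of $2^{L-1}$, renumbered consecutively, with $c$ replaced by $2^{-L}c$.

**Proposition 2.1.** *For any wiring, both versions are $d$-local, monotone and valid, with or without interleaving. The positive version has all its levels in $(0,\alpha]$.*

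### 2.2 Rules that read one or two decisions

**Theorem 2.2.** *Fix $\alpha\in(0,1)$.*

*(a) There is a valid 2-local rule, depending only on $\alpha$, that has a linear rate in every mixture model satisfying (A).*

*(b) If a 1-local rule satisfies (2), then $\mathbb E\,D(n)=o(n)$ in every mixture model with $\varepsilon<1-\alpha$.*

### 2.3 Rules with positive levels

The next bound holds for arbitrary lists $N(i)$ and for every $n$.

**Theorem 2.3.** *Consider a positive $d$-local rule that meets one of the following conditions, and define $\bar\alpha$ accordingly.*

*(i) It satisfies (2). Set $\bar\alpha=\alpha$.*

*(ii) It is monotone, has levels at most $\alpha$, and satisfies (1). Set $\bar\alpha=\alpha/(1-\alpha)^2$.*

*(iii) It has FDR at most $\alpha$ at all times on every adaptive stream. Set $\bar\alpha=4\alpha$.*

*Suppose that $\bar\alpha<1$, that $\varepsilon F(t)\le\delta t^\theta$ on $[0,1]$ for some $\delta>0$ and $\theta\in(0,1)$, and that*
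$$\Gamma\equiv d^{1-\theta}\Big(\bar\alpha+\frac{\delta}{(1-\varepsilon)(1-\bar\alpha)}\Big)<1.$$
*Then, in the mixture model,*
$$\mathbb E\,D(n)\le\frac{n^{1-\theta}}{(1-\bar\alpha)(1-\Gamma)}\qquad\text{for all }n\ge1.$$

## 3 Total discovery rate of positive rules

### 3.1 Polynomial alternatives

Let $\rho_d(\varepsilon)$ be the supremum of $\limsup_n\mathbb E\,D(n)/n$ over valid positive $d$-local rules.

**Theorem 3.1.** *Consider a polynomial alternative with exponent $\kappa$, and let $d_*\equiv\alpha^{-1/(1-\kappa)}$.*

*(a) If $d\ge d_*$, then for every $\varepsilon$ some valid positive $d$-local rule has a linear rate. If $d>d_*$, one rule works for all $\varepsilon$.*

*(b) If $d<d_*$, there are $C,\varepsilon_0>0$ such that every positive $d$-local rule satisfying (2) has $\mathbb E\,D(n)\le Cn^{1-\kappa}$ for all $n$ and all $\varepsilon\le\varepsilon_0$.*

*(c) If $d>d_*$, then as $\varepsilon\to0$,*
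$$\rho_d(\varepsilon)=\Theta(\varepsilon^\gamma),\qquad\gamma\equiv\frac{\log(\alpha d)}{\log(\alpha d^{1-\kappa})}.$$

The Bonferroni procedure for $n$ tests reads nothing and makes $nG(\alpha/n)=\Theta(n^{1-\kappa})$ discoveries on average. In case (b), therefore, reading the past does not improve the order in $n$.

**Example.** Let $\alpha=0.05$ and $F(t)=\sqrt t$. With $d=400$, a linear rate is attainable for every $\varepsilon$. With $d=399$ and $\varepsilon\le5\cdot10^{-5}$, Theorem 2.3 gives $\mathbb E\,D(n)=O(\sqrt n)$ for every valid positive rule. Under condition (ii), which involves only independent streams, the same bound holds for $d\le325$ and small $\varepsilon$.

**Remark 3.2.** Every online rule satisfying (2), local or not, has $\limsup_n\mathbb E\,D(n)/n=O(\varepsilon^{1/(1-\kappa)})$. The exponent $\gamma$ exceeds $1/(1-\kappa)$ and tends to it as $d\to\infty$. By contrast, the gated 2-local rule with a suitable $L$ already attains $\varepsilon^{1/(1-\kappa)+o(1)}$.

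### 3.2 Mixture of Gaussians

**Theorem 3.3.** *Consider the Gaussian alternative with mean $\mu$. Let $d_{\min}(\varepsilon)$ be the least $d$ for which some valid positive $d$-local rule has a linear rate. Then*
$$\lim_{\varepsilon\to0}\frac{\log d_{\min}(\varepsilon)}{\log(1/\varepsilon)}=\frac{2\log(1/\alpha)}{\mu^2}.$$

When $\mu^2>2\log(1/\alpha)$, we get $d_{\min}=o(1/\varepsilon)$. A typical list then contains no non-null hypothesis at all.

## 4 Discussion

### 4.1 Origin of the threshold

The following informal count explains the results for polynomial alternatives. A rejected root pays for about $d^L$ tests at level about $\alpha d^{-L}$. These yield about $\varepsilon d^{(1-\kappa)L}$ discoveries. In the positive version, each of them is relayed to the next root with probability about $\alpha^L$, even if all the relays are true nulls. One rejected root thus produces about $\varepsilon(\alpha d^{1-\kappa})^L$ others. A large $L$ compensates for a small $\varepsilon$ when $\alpha d^{1-\kappa}>1$. The false discoveries that FDR permits serve as the communication channel.

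In the gated version, a rejection at height $h$ certifies $h$ earlier rejections. This justifies larger levels, and the loss $\alpha^L$ becomes polynomial in $L$. A positive rule has no such certificate, since any rejection may be due to a very small $p$-value.

### 4.2 Scope of the results

The constants in our constructions are not optimized, and we do not propose these rules for practical use. The lower bounds do not cover randomized rules or lists chosen from the data. The exact thresholds use (2). Under (1) alone we treat only the monotone rules of case (ii), and we lose a factor $(1-\alpha)^2$ in the level. Whether (1) alone forces the same threshold for all positive rules remains open.

## 5 Proof of theorems and lemmas

### 5.1 Proof of Proposition 2.1

The next lemma is the budget argument credited in Section 1.2.

**Lemma 5.1.** *Let $C_i=\alpha_i$ for all $i$, or let $C_i=\alpha_i(1-T_i)/(1-\alpha_i)$ for all $i$. A monotone rule that always satisfies $\sum_{i\le n}C_i\le\alpha(D(n)\vee1)$ is valid.*

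*Proof.* When $H_i$ is null, $\mathbb E(T_i\mid\mathcal F_{i-1})\le\alpha_i\le\mathbb E(C_i\mid\mathcal F_{i-1})$. Summing gives (2).

For (1), fix a null index $i\le n$ and condition on the other $p$-values. Let $D^+$ be the value of $D(n)$ when $T_i$ is set to $1$. Monotonicity gives $D(n)\vee1\le D^+$. Hence, conditionally,
$$\mathbb E\frac{T_i}{D(n)\vee1}=\frac{\alpha_i}{D^+}\le\mathbb E\frac{C_i}{D(n)\vee1}.$$
Summing over the nulls gives (1). ∎

Locality, monotonicity and the range of the levels are immediate. In the positive version, each rejection adds at most $a$ in total to later levels. Therefore
$$\sum_{i\le n}\alpha_i\le\alpha-a+aD(n)\le\alpha(D(n)\vee1).$$

In the gated version we use the second form of $C_i$. An accepted vertex of height $h\ge1$ with a nonzero level has $C_i=ah$. It has a rejected child. Every rejected internal vertex also has a rejected child, because $p$-values are positive. So a path of $h$ rejected vertices hangs below the accepted one, and we charge $a$ to each of them. Each is charged only by its lowest accepted ancestor, and no root is charged.

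Leaves have levels at most $\alpha$. Their total cost is thus at most $a(1+R)/(1-\alpha)$, where $R$ counts the rejected roots. Altogether,
$$\sum_{i\le n}C_i\le\frac{a(1+D(n))}{1-\alpha}\le\alpha(D(n)\vee1).$$
Interleaving does not increase the total of the $\beta_i$, so both computations still apply. ∎

### 5.2 Proof of Theorem 2.2

All our constructions rest on the next lemma, proved in Appendix A.

**Lemma 5.2.** *Let $u_0,\dots,u_L\in(0,1]$ satisfy $u_0\prod_{h=1}^L(du_h)\ge8$, and put*
$$K\equiv\sum_{h=1}^L\Big(u_h\prod_{k=h+1}^L du_k\Big)^{-1}.$$
*There is a wiring with the following property. In every mixture model satisfying (A) and $G(a_h)\ge u_h$ for $0\le h\le L$, RELAY has $\liminf D(n)/n\ge u_0/(64K)$ almost surely.*

**Part (a).** Use the gated version with $u_h=a_h\le G(a_h)$ for $h\ge1$. We have
$$\prod_{h=1}^La_h=\prod_{h=1}^L\Big(1+\frac1{ah}\Big)^{-1}\ge(eL)^{-1/a}.$$
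So for all large $L$, the lemma provides a wiring for $u_0=8\cdot2^{-L}(eL)^{1/a}$. Interleave these copies, with any wiring for the remaining $L$. In a model satisfying (A), $G(a_0)\ge\varepsilon F(a2^{-L-1})\ge u_0$ for some large $L$. That copy has a linear rate and occupies a positive fraction of the stream.

**Part (b).** Let $s_i=\alpha_i(\emptyset)$, and let $t_i$ be the level of test $i$ when it reads a rejection. Let $q_i$ be the probability of rejecting $H_i$ in the independent stream with all hypotheses null. By (2), $\sum_iq_i\le\alpha/(1-\alpha)$, so $q_i\to0$. Since each $q_i<1$, we also have $\bar q\equiv\sup_iq_i<1$.

A *path* of length $m$ is a sequence $i_0<\dots<i_m$ in which each test reads the previous one. At most one path of each length ends at a given $i$. If $H_i$ is rejected, follow the links backward for as long as they lead to rejections. This gives a path ending at $i$ with
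$$p_{i_0}\le s_{i_0},\qquad p_{i_r}\le t_{i_r}\quad(1\le r\le m).\tag{3}$$
Fix $k\ge1$. We bound the probability of (3) in the mixture model separately for $m<k$ and $m\ge k$.

Suppose $m<k$. The all-null stream shows that $q_i\ge(1-\bar q)s_{i_0}t_{i_1}\cdots t_{i_m}$. For large $i$, one of these levels is therefore at most $(q_i/(1-\bar q))^{1/k}$. Since $G$ is continuous at zero, the total probability of the short paths tends to zero as $i\to\infty$.

Next take the shortest path ending at $i$ with $m\ge k$ and $s_{i_0}>0$, if there is one. Every long path satisfying (3) contains it. So the long paths have total probability at most $y_m$, where $y_0=1$ and $y_r=y_{r-1}G(t_{i_r})$.

To bound $y_m$, build an adaptive stream. Make $H_{i_0}$ non-null with $p_{i_0}=s_{i_0}$. Draw the later hypotheses on the path from the mixture model until one is accepted. Make all other hypotheses non-null with $p$-value $1$. Then $\mathbb E\,D(i)=S\equiv\sum_{r=0}^my_r$. Since $(1-\varepsilon)t\ge G(t)-\varepsilon$,
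$$\mathbb E\,V(i)=\sum_{r=1}^m(1-\varepsilon)t_{i_r}y_{r-1}\ge S-1-\varepsilon S.$$
By (2), $(1-\varepsilon-\alpha)S\le2$. Also $y_m\le S/k$, because $y_r$ is nonincreasing. Hence, in the mixture model,
$$\limsup_i\mathbb P(T_i=1)\le\frac{2}{(1-\varepsilon-\alpha)k}.$$
Letting $k\to\infty$ completes the proof. ∎

### 5.3 Proof of Theorem 2.3

Fix $n$ and run the rule in the mixture model. For $i\in[n]$, $A\subseteq N(i)$ and $U\subseteq[n]$, define
$$x_i=\mathbb P(T_i=1),\qquad P_{i,A}=\mathbb P(A_i=A),$$
$$v_{i,A}=(1-\varepsilon)\alpha_i(A)P_{i,A},\qquad v_i(U)=\sum_{A\subseteq U\cap N(i)}v_{i,A}.$$
Thus $v_i(U)$ is the probability that $i$ is a false discovery and all the rejections it reads lie in $U$. Positivity gives $x_i>0$.

**Lemma 5.3.** *For every $U\subseteq[n]$,*
$$\sum_{i}v_i(U)\le\bar\alpha\Big(1+\sum_{j\in U}x_j+\sum_{i\notin U}v_i(U)\Big).\tag{4}$$

*Proof.* We treat case (i) here, and cases (ii) and (iii) in Appendix B. From the mixture stream we build a second stream, whose quantities carry primes.

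* If $H_i$ is null and $A_i\subseteq U$, then $H_i'$ is null and $p_i'=p_i$.
* Otherwise $H'_i$ is non-null. We set $p'_i=\alpha_i(A_i')$ if $i\in U$ and $T_i=1$, and $p_i'=1$ if not.

These $p$-values lie in $(0,1]$ by positivity. The stream is adaptive, with $\mathcal F_i$ generated by $p_1,\dots,p_i$ and all the null/non-null labels of the mixture.

We claim that $T_i'\le T_i$ for all $i$, with equality for $i\in U$. Assume this holds before time $i$. In the first case, $A_i\subseteq U$ gives $A_i'=A_i$, so $T_i'=T_i$. In the second case, $T_i'=T_i\,\mathbb I(i\in U)$. This proves the claim, and shows that
$$\mathbb E\,V'(n)=\sum_iv_i(U),\qquad\mathbb E\,D'(n)=\sum_{j\in U}x_j+\sum_{i\notin U}v_i(U).$$
Now apply (2). ∎

The next lemma says that, on average, the rule behaves as if each discovery divided a budget $\bar\alpha$ among its readers. An extra index $0$ represents the initial budget. Put $w=(1-\varepsilon)(1-\bar\alpha)$.

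**Lemma 5.4.** *Assume (4) for all $U$, and $\varepsilon F(t)\le\delta t^\theta$ on $[0,1]$. There are numbers $z_0=1$, $z_i\in[(1-\bar\alpha)x_i,\,x_i]$ and $b_{ij}\ge0$, for $i\in[n]$ and $j\in N(i)\cup\{0\}$, such that*
$$\sum_ib_{ij}\le\bar\alpha\ \text{ for every }j,\qquad z_i\le\sum_{j\in N(i)\cup\{0\}}z_j\Big(b_{ij}+\frac\delta w\,b_{ij}^\theta\Big).\tag{5}$$

*Proof.* We use the supply–demand theorem [Gal57]. Suppose each of finitely many demands may draw on a prescribed set of suppliers. Then all demands can be met if and only if, for every set of suppliers, the demands confined to that set total at most its capacity.

Put $x_0=1$, and give supplier $j\in\{0,\dots,n\}$ the capacity $\bar\alpha x_j$. For each pair $(i,A)$ create two demands:

* one of size $(1-\bar\alpha)v_{i,A}$, which may draw on $A\cup\{0\}$;
* one of size $\bar\alpha v_{i,A}$, which may draw on $A\cup\{0,i\}$.

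No demand is confined to a set that omits $0$. The demands confined to $U\cup\{0\}$ total $\sum_iv_i(U)-\bar\alpha\sum_{i\notin U}v_i(U)$. So (4) is exactly the required condition.

Let $f_{i,A,j}$ be the amount that $j$ supplies to the two demands of $(i,A)$, and let $f_{ij}=\sum_Af_{i,A,j}$. Define
$$z_i=x_i-f_{ii},\qquad b_{ij}=f_{ij}/z_j\quad(j\ne i).$$
Since $f_{ii}\le\bar\alpha x_i$, the $z_i$ lie in the stated range. With $f_{00}=0$, we have
$$\sum_{i\ne j}b_{ij}\le\frac{\bar\alpha x_j-f_{jj}}{x_j-f_{jj}}\le\bar\alpha.$$

Next, $x_i=\mathbb E\,G(\alpha_i)\le\sum_Av_{i,A}+\delta\,\mathbb E\,\alpha_i^\theta$. Subtracting $f_{ii}$ gives
$$z_i\le\sum_{j\in N(i)\cup\{0\}}z_jb_{ij}+\delta\,\mathbb E\,\alpha_i^\theta.$$
It remains to bound the last term. The first demand of $(i,A)$ is met, so $wP_{i,A}\alpha_i(A)\le\sum_{j\in A\cup\{0\}}f_{i,A,j}$. Therefore
$$\mathbb E\,\alpha_i^\theta\le w^{-\theta}\sum_j\ \sum_{A:\,j\in A\cup\{0\}}P_{i,A}^{1-\theta}f_{i,A,j}^\theta\le w^{-\theta}\sum_jx_j^{1-\theta}f_{ij}^\theta\le\frac1w\sum_jz_jb_{ij}^\theta,$$
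where $j$ ranges over $N(i)\cup\{0\}$. The first step uses subadditivity of $t^\theta$. The second is Hölder's inequality, since the $P_{i,A}$ in the inner sum add up to $x_j$. The third uses $x_j\le z_j/w$. ∎

We can now finish the proof. Let $q=1/\theta$ and $z=(z_1,\dots,z_n)$. For $0\le b\le\bar\alpha$,
$$b+\frac\delta wb^\theta\le\Big(\bar\alpha+\frac\delta w\Big)(b/\bar\alpha)^\theta.$$
By convexity and the bound on $\sum_ib_{ij}$,
$$\sum_i\Big(\sum_{j\in N(i)}z_j(b_{ij}/\bar\alpha)^\theta\Big)^q\le d^{q-1}\sum_i\sum_{j\in N(i)}z_j^q\,\frac{b_{ij}}{\bar\alpha}\le d^{q-1}\|z\|_q^q.$$
The vector with entries $(b_{i0}/\bar\alpha)^\theta$ has $\ell_q$ norm at most $1$. So (5) and Minkowski's inequality give
$$\|z\|_q\le\Big(\bar\alpha+\frac\delta w\Big)\big(1+d^{1-\theta}\|z\|_q\big)\le1+\Gamma\|z\|_q.$$
Finally, $(1-\bar\alpha)\,\mathbb E\,D(n)\le\|z\|_1\le n^{1-\theta}\|z\|_q\le n^{1-\theta}/(1-\Gamma)$. ∎

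### 5.4 Proof of Theorem 3.1

**Part (a).** Use the positive version. Since $G(\alpha)>\alpha$, we can choose $a<\alpha$ with $G(a)>\alpha$. Take $u_h=G(a_h)$ for all $h$. Then
$$u_0\prod_{h=1}^Ldu_h\ge\varepsilon\lambda_1(a/2)^\kappa\big(d^{1-\kappa}G(a)\big)^L\to\infty\quad\text{as }L\to\infty,$$
so Lemma 5.2 applies for large $L$.

If $d>d_*$, choose instead $a<\alpha$ with $ad^{1-\kappa}>1$. For all large $L$, take $u_h=a$ for $h\ge1$ and $u_0=8(da)^{-L}$, and interleave. These choices do not involve $\varepsilon$. For each $\varepsilon$, we have $G(a_0)\ge u_0$ once $L$ is large enough.

**Part (b).** Apply Theorem 2.3 with $\theta=\kappa$ and $\delta=\lambda_2\varepsilon$. As $\varepsilon\to0$, $\Gamma\to\alpha d^{1-\kappa}<1$.

**Part (c), lower bound.** Define $\omega$ by $d^\omega=\alpha d$. Then $\kappa<\omega<1$ and $\gamma=\omega/(\omega-\kappa)$. Use the positive version with $a=\alpha(1-1/(2L))$, and take
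$$u_h=a\quad(h\ge1),\qquad u_0=\varepsilon\lambda_1(\alpha/4)^\kappa d^{-\kappa L}\le G(a_0).$$
Bernoulli's inequality gives $(da)^L\ge d^{\omega L}/2$. So Lemma 5.2 applies to the least $L$ with $u_0d^{\omega L}\ge16$. For this $L$, we have $d^L=\Theta(\varepsilon^{-1/(\omega-\kappa)})$ and $u_0=\Theta(\varepsilon^\gamma)$. Also $K\le d/(da-1)=O(1)$. Fatou's lemma turns the almost sure bound into the bound on $\rho_d$.

**Part (c), upper bound.** Apply Lemma 5.4 with exponent $\kappa$ and $\bar\alpha=\alpha$. It gives
$$z_i\le\varphi(b_{i0})+\sum_{j\in N(i)}e_{ij},\qquad e_{ij}\equiv z_j\varphi(b_{ij}),\qquad\varphi(b)\equiv b+\eta b^\kappa,\tag{6}$$
where $\eta=\lambda_2\varepsilon/w$. By concavity, $\sum_i\varphi(b_{i0})\le\alpha+\eta n^{1-\kappa}=o(n)$.

Put $\ell=\log(1/\varepsilon)$, $\theta=\omega+1/\ell$ and $q=1/\theta$. Take $\varepsilon$ small enough that $\theta\le(1+\omega)/2$. The function $\psi(b)=d^{\theta-1}(b/\alpha)^\theta$ satisfies
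$$d^{q-1}\psi(b)^q=b/\alpha,\qquad\psi(b)=d^{1/\ell}(\alpha/b)^{1-\theta}\,b.$$
Define $b_0<\alpha$ by $(\alpha/b_0)^{(1-\omega)/2}=4$. It does not depend on $\varepsilon$. Since $\eta=o(1/\ell)$, for small $\varepsilon$ we have
$$\varphi(b)\le d^{1/\ell}b\le\psi(b)\qquad(b_0<b\le\alpha).\tag{7}$$

Now let $b\le b_0$, so that $b\le\psi(b)/4$. If also $\eta b^\kappa\le\psi(b)/4$, then $\varphi(b)\le\psi(b)/2$. Otherwise $\eta b^\kappa>\psi(b)/4\ge b^\theta/(4d)$, and
$$\varphi(b)\le2\eta b^\kappa\le s\equiv2\eta(4d\eta)^{\kappa/(\theta-\kappa)}.$$
Here $s=O(\varepsilon^\gamma)$, because $\theta/(\theta-\kappa)=\gamma-O(1/\ell)$. In both cases,
$$2\varphi(b)^q\le\psi(b)^q+2s^q\qquad(b\le b_0).\tag{8}$$

There are at most $dn$ pairs $(i,j)$ with $j\in N(i)$. Call such a pair *light* if $b_{ij}\le b_0$. Since $z_j\le1$, inequalities (7) and (8) give
$$d^{q-1}\Big(\sum_{\rm all}e_{ij}^q+\sum_{\rm light}e_{ij}^q\Big)\le\|z\|_q^q+2d^qns^q.$$
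On the other hand, $t^q$ is $q$-Lipschitz on $[0,1]$. So (6) and convexity give
$$\|z\|_q^q\le\sum_i\Big(\sum_{j\in N(i)}e_{ij}\Big)^q+q\sum_i\varphi(b_{i0})\le d^{q-1}\sum_{\rm all}e_{ij}^q+o(n).$$
Combining the two displays, $\sum_{\rm light}e_{ij}^q\le2dns^q+o(n)$. Hölder's inequality then gives $\sum_{\rm light}e_{ij}\le2dns+o(n)$.

Finally, sum (6) over $i$, and use (7) for the pairs that are not light:
$$\|z\|_1\le\alpha d^{1/\ell}\|z\|_1+2dns+o(n).$$
As $\varepsilon\to0$, $\alpha d^{1/\ell}\to\alpha<1$. Hence $\limsup_n\mathbb E\,D(n)/n=O(s)=O(\varepsilon^\gamma)$, uniformly over rules. ∎

#### 5.4.1 Proof of Remark 3.2

Let $\rho=\mathbb E\,D(n)/n$ and $t=n^{-1}\sum_{i\le n}\mathbb E\,\alpha_i$. The mixture model is an adaptive stream, so $(1-\varepsilon)t\le\alpha(\rho+1/n)$. Jensen's inequality gives $\rho\le(1-\varepsilon)t+\lambda_2\varepsilon t^\kappa$. Substituting the first bound into the second and letting $n\to\infty$ proves the upper bound.

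For the gated rule, use the $u_h$ of Section 5.2 and the least $L$ with $u_0\le\varepsilon\lambda_1a_0^\kappa$. Then $u_0=\varepsilon^{1/(1-\kappa)+o(1)}$. The constant $K$ is bounded in $L$, because $2a_h\to2$. ∎

### 5.5 Proof of Theorem 3.3

Let $\zeta(t)=\Phi^{-1}(1-t/2)$, so that $\zeta(t)\sim\sqrt{2\log(1/t)}$ as $t\to0$. For $t,\theta\in(0,1)$,
$$\frac t2\,e^{\mu\zeta(t)-\mu^2/2}\le F(t)\le t^\theta\exp\Big\{\frac{\mu^2\theta}{2(1-\theta)}\Big\}.\tag{9}$$
The first inequality bounds the likelihood ratio $e^{\mu Z-\mu^2/2}$ from below on $\{Z\ge\zeta(t)\}$. The second is Hölder's inequality applied to the same ratio.

Fix $k>0$, and put $d=\lceil\varepsilon^{-k}\rceil$ and $\ell=\log(1/\varepsilon)$.

Suppose that $k\mu^2/2<\log(1/\alpha)$, and choose $r$ strictly between these two numbers. Set $\theta=1-r/\log d$. By (9), Theorem 2.3 applies with $\delta=\varepsilon d^{\mu^2/(2r)}$. As $\varepsilon\to0$, we have $\delta\to0$ and $\Gamma\to\alpha e^r<1$. So $d_{\min}>d$ for small $\varepsilon$.

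Suppose instead that $k\mu^2/2>\log(1/\alpha)$, and again choose $r$ strictly between them. Use the positive version with $a=e^{-r}$ and $L=\lceil\ell/r\rceil$. Take $u_0=G(a_0)$ and $u_h=a$ for $h\ge1$. Then $\zeta(a_0)\sim\ell\sqrt{2k/r}$, and (9) gives
$$u_0(da)^L\ge\frac a4\,\varepsilon a^Le^{\mu\zeta(a_0)-\mu^2/2}=\exp\Big\{\ell\Big(\mu\sqrt{2k/r}-2+o(1)\Big)\Big\}\to\infty.$$
By Lemma 5.2, $d_{\min}\le d$ for small $\varepsilon$. ∎

## A Proof of Lemma 5.2

The variables $W_i=G(p_i)$ are independent and uniform, and $W_i<G(t)$ implies $p_i<t$. By (A), there is an index $i_0$ such that $G(\beta_i)\ge1/i$ for $i\ge i_0$. Call a vertex $i$ *active* in any of the following cases:

1. It is a leaf, $i\ge i_0$, and $W_i<1/i$.
2. It is a leaf, it reads an active root, and $W_i<u_0$.
3. It has height $h\ge1$, it has an active child, and $W_i<u_h$.

By induction, active vertices are rejected. The law of this process depends on the model only through $i_0$.

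Choose the two-to-one maps independently and uniformly at random. We show that, for each $i_0$, the active vertices almost surely have lower density at least $u_0/(64K)$. By Fubini's theorem, almost every wiring then works for all $i_0$ at once.

Let $X_g$ count the active roots in generation $g$. Let $\mathcal G_g$ be generated by the wiring and the $W_i$ up to that generation. Put
$$y=2^{-g}X_g,\qquad y_*=\frac1{8K},\qquad Z_g=2^g\min(y,y_*).$$
Let $Y\le X_{g+1}$ count the roots of generation $g+1$ that are active when case 1 is ignored in that generation. For the next two steps, condition on $\mathcal G_g$ and assume $X_g\ge1$.

*Mean of $Y$.* Within a block, the leaves are independently active with probability $r_0=yu_0$. A vertex of height $h$ is active with probability $r_h=u_h(1-(1-r_{h-1})^d)$. Since $(1-r)^d\le1/(1+dr)$,
$$\frac1{r_h}\le\frac1{du_hr_{h-1}}+\frac1{u_h}.$$
Iterating gives $1/r_L\le1/(8y)+K\le1/(4\min(y,y_*))$. Hence $\mathbb E\,Y=2^{g+1}r_L\ge8Z_g$.

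*Variance of $Y$.* Fix two blocks. Let $\xi_k$ and $\xi_k'$ indicate that their leaves in position $k$ read active roots. The pairs $(\xi_k,\xi'_k)$ are independent. Each pair consists of two draws without replacement, so it has nonpositive covariance. Given these indicators, the two roots are independently active with probabilities $\chi(\xi)$ and $\chi(\xi')$, for a nondecreasing function $\chi$.

Replace the pairs, one at a time, by pairs with independent entries and the same marginals. With the other coordinates fixed, each factor of $\chi(\xi)\chi(\xi')$ is a nondecreasing affine function of its own indicator. So no replacement decreases $\mathbb E\,\chi(\xi)\chi(\xi')$. The two roots therefore have nonpositive covariance, and $\operatorname{Var}Y\le\mathbb E\,Y$.

*Growth.* Chebyshev's inequality now gives
$$\mathbb P(X_{g+1}\ge4Z_g\mid\mathcal G_g)\ge1-\frac1{2Z_g}.$$
On this event, $Z_{g+1}\ge\min(4Z_g,2^{g+1}y_*)\ge2Z_g$. Starting from $Z_g\ge1$, the event therefore occurs at every later step with probability at least $\prod_{k\ge1}(1-2^{-k})>1/4$. In that case $2^{-g}Z_g$ at least doubles until it reaches $y_*$, and then stays there.

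Let $\mathcal E$ be the event that $X_g\ge2^gy_*$ for all large $g$. We have shown that $\mathbb P(\mathcal E\mid\mathcal G_g)\ge1/4$ whenever $Z_g\ge1$.

For each block, consider the event that its first leaf $i$ falls under case 1 and that, for every $h\ge1$, its ancestor at height $h$ has $W<u_h$. These events are independent. For $i\ge i_0$ their probabilities are $u_1\cdots u_L/i$, with $i$ in an arithmetic progression, so infinitely many occur. Thus $Z_g\ge1$ infinitely often, and Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$.

*Counting.* Given $\mathcal G_g$, the number of leaves of generation $g+1$ that fall under case 2 is binomial with parameters $2d^LX_g$ and $u_0$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely at least $(1-o(1))2^{g+1}d^Ly_*u_0$. Every index in generation $g+2$ is at most $2^{g+4}d^L$. The lower density is therefore at least $y_*u_0/8=u_0/(64K)$. ∎

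## B Proof of Lemma 5.3 in cases (ii) and (iii)

**Case (ii).** Fix $S\subseteq[n]$. Consider the independent stream in which each $j\in S$ is non-null with $p_j=\alpha_j(\emptyset)$, and all other hypotheses are null. By monotonicity, all of $S$ is rejected and
$$V(n)\ge B\equiv\sum_{i\notin S}B_i,\qquad B_i\equiv\mathbb I\big(p_i\le\alpha_i(S\cap N(i))\big).$$
The $B_i$ are independent. With $m=\mathbb E\,B$, condition (1) and Jensen's inequality give
$$\alpha\ge\sum_{i\notin S}\mathbb E(B_i)\;\mathbb E\frac1{1+|S|+B-B_i}\ge\frac m{1+|S|+m}.$$
Thus, for every $S$,
$$\sum_{i\notin S}\alpha_i(S\cap N(i))\le\frac\alpha{1-\alpha}(1+|S|).$$

Apply this deterministic inequality to $S=\{j\in U:T_j=1\}$ in the mixture model. Keep only the terms with $T_i=0$ and $A_i\subseteq U$, for which $S\cap N(i)=A_i$. Since the levels are at most $\alpha$, we have $\mathbb P(T_i=0\mid A_i)\ge(1-\varepsilon)(1-\alpha)$. Taking expectations,
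$$(1-\alpha)\sum_iv_i(U)\le\frac\alpha{1-\alpha}\Big(1+\sum_{j\in U}x_j\Big),$$
which implies (4).

**Case (iii).** It suffices to prove (2) with $4\alpha$ in place of $\alpha$. Take an adaptive stream. Let $\sigma_r$ be the time of discovery number $2^r-1$, with $\sigma_0=0$. Let $V_r$ count the false discoveries at times $i\le n$ with $\sigma_r<i\le\sigma_{r+1}$.

Fix a decision history of positive probability that ends at $\sigma_r\le n$. By positivity, non-null hypotheses with deterministic $p$-values can reproduce it. Continue with the original stream, conditioned on that history, until $\sigma_{r+1}$. Afterwards use non-null hypotheses with $p$-value $1$.

The result is an adaptive stream with fewer than $2^{r+1}$ discoveries. Its FDR is at most $\alpha$, so the conditional mean of $V_r$ is at most $\alpha2^{r+1}$. Summing over histories and over $r$,
$$\mathbb E\,V(n)\le\alpha\sum_{r\ge0}2^{r+1}\,\mathbb P(D(n)+1\ge2^r)\le4\alpha\,(\mathbb E\,D(n)+1).\qquad∎$$
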